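\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mi}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FH}{\mathfrak{H}}
\newcommand{\HH}{\mathscr{H}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Infinite divisibility of complex Wiener-It\^o integrals}
\author{Claude}
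\date{Autonomous unpublished manuscript}
\subjclass[2020]{60E07; 60G15; 60H05}
\keywords{Complex Wiener-It\^o integral, infinite divisibility, Gaussian quadratic forms, tracial joint spectral measure, hard-core model}

\begin{abstract}
Over an infinite-dimensional Hilbert space, all complex Wiener-It\^o integrals of bidegree $(p,q)$ are infinitely divisible if and only if $p+q\le 2$. For $p+q\geq3$, the holomorphic case included, the infinitely divisible ones form a nowhere dense set. The positive part, which we deduce from a theorem of Hein\"avaara, holds for every pair of real double integrals and proves a conjecture of Basse-O'Connor, Pedersen and Rohde. The negative part comes from the phase transition of the hard-core model on a tree. We also determine the systems of real or Hermitian quadratic forms in finitely many variables that are infinitely divisible under every centered Gaussian law (circular, in the Hermitian case).
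\end{abstract}

\maketitle

\section{Introduction}

In 1948, L\'evy \cite{Levy} showed that the vector $(X^2,XY,Y^2)$ built from two independent standard Gaussian variables is not infinitely divisible, although each linear combination of its components is. This raised the question of which vectors of Gaussian quadratic forms are infinitely divisible. Vere-Jones \cite{VJ} proved that the squares of two centered jointly Gaussian variables always form such a vector. For any number of squares, the answer was found by Griffiths \cite{Gri} and Bapat \cite{Bap}, and Eisenbaum and Kaspi \cite{EK} expressed it through Green functions of Markov processes. Much less is known for forms of higher rank. In \cite{BPR}, Basse-O'Connor, Pedersen and Rohde studied pairs of sums of squares and gave sufficient conditions. They conjectured that $(X_1^2+X_2^2,\,X_3^2+X_4^2)$ is infinitely divisible for every centered Gaussian vector $(X_1,\dots,X_4)$.

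Pairs of Gaussian polynomials arise naturally as the real and imaginary parts of the complex multiple integrals $I_{p,q}(f)$ of It\^o \cite{Ito}. The Gaussian approximation of these integrals is now well understood. A Fourth Moment Theorem was proved in \cite{CL17}. Chen, Chen and Liu \cite{CCL24} bounded the Wasserstein distance from $F=I_{p,q}(f)$ to a Gaussian law in terms of
\begin{equation}\label{three}
\E[F^3],\qquad \E[F^2\overline F],\qquad \E[|F|^4]-2\big(\E[|F|^2]\big)^2-\big|\E[F^2]\big|^2,
\end{equation}
and showed in \cite{CCL26} that the largest of their moduli is the exact rate for a non-degenerate limit. Infinitely divisible laws also satisfy a fourth moment theorem (see \cite{Ari}), because their fourth cumulant measures the size of the jumps. One is thus led to ask whether a complex Wiener-It\^o integral has a L\'evy measure, of which the quantities \eqref{three} would be moments. Already for $I_{1,1}(f)$ diagonalization gives no answer, since the operator $f$ need not be normal. The Ornstein-Uhlenbeck statistic treated in \cite{CCL24}, for instance, has a Volterra kernel.

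In this paper, we answer this question for every bidegree. Firstly, Theorem \ref{thm two} states that any two real double Wiener-It\^o integrals are jointly infinitely divisible, and describes their L\'evy measure. This covers the case $p+q=2$ and proves the conjecture of \cite{BPR}, with no restriction on the ranks or signatures of the forms. The essential input is a theorem of Hein\"avaara \cite{Hei} on pairs of Hermitian matrices, from which the deduction is short. To our knowledge, its bearing on L\'evy's question has not been noticed before. Secondly, Theorem \ref{thm high} states that if $p+q\ge3$ and the underlying Hilbert space is infinite-dimensional, then infinite divisibility fails on a dense open subset of the $(p,q)$-th chaos. The delicate case is the holomorphic one, where the simplest examples are infinitely divisible, see Remark \ref{rem holo}. We treat it with random multilinear forms whose characteristic functions reproduce the recursion of the hard-core model on a binary tree. Thirdly, we obtain a correlation inequality for two non-negative quadratic forms in Theorem \ref{thm assoc}, and an independence criterion for double integrals in Theorem \ref{thm indep}.

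In the multi-dimensional case, we consider finitely many real or Hermitian quadratic forms in finitely many variables. Theorem \ref{thm universal} shows that they are jointly infinitely divisible under every centered Gaussian law (circular, in the Hermitian case) in exactly two situations. Either they span a space of dimension at most two, or no form in their span has two positive eigenvalues. Theorem \ref{thm rigid} gives a necessary condition under a single non-degenerate Gaussian law, when the span contains a definite form.

The paper is arranged in four further sections. Section \ref{sec pre} collects the facts that we use. Section \ref{sec main} contains the results for a single integral and their proofs. Applications are given in Section \ref{sec app}, and vectors are studied in Section \ref{sec vec}.

\section{Preliminaries}\label{sec pre}

We refer to \cite{Ito,CL17,NP} for Wiener-It\^o integrals and to \cite{Sato} for infinitely divisible laws.

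Let $Z=\{Z(h):h\in\FH\}$ be a complex isonormal Gaussian process over a separable infinite-dimensional complex Hilbert space $\FH$ with orthonormal basis $\{e_k\}_{k\geq1}$. The variables $\zeta_k=Z(e_k)$ are independent and standard complex Gaussian, so that $\E[\zeta_k^2]=0$ and $\E[|\zeta_k|^2]=1$. We often use the identity
\begin{equation}\label{gauss}
\E\big[e^{2\mi\xi\RE(w\zeta_1)}\big]=e^{-\xi^2|w|^2},\qquad \xi\in\R,\ w\in\C.
\end{equation}
The chaos $\HH_{p,q}=\{I_{p,q}(f):f\in\FH^{\odot p}\otimes\FH^{\odot q}\}$ is the closed span in $L^2(\Omega)$ of the Wick products of $p$ variables $\zeta_k$ and $q$ variables $\overline{\zeta_k}$. When all the indices are distinct, the Wick product is the ordinary product. The law of a complex variable $F$ is that of $(\RE F,\IM F)$. If $F\in\HH_{p,q}$, then $\RE F$ and $\IM F$ are real Wiener-It\^o integrals of order $p+q$ with respect to the real isonormal process generated by $Z$, see \cite[Theorem 3.3]{CL17}.

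We write a real double integral as $\mathcal I_2(A)$, identifying its kernel with a self-adjoint Hilbert-Schmidt operator $A$. It equals $\sum_m\lambda_m(N_m^2-1)$, where the $\lambda_m$ are the eigenvalues of $A$ and the $N_m$ are independent standard real Gaussian variables. Hence, with $\chi(x)=e^{\mi x}-1-\mi x$,
\begin{equation}\label{cf}
\E\big[e^{\mi\mathcal I_2(A)}\big]=\exp\Big(\frac12\tr g(2A)\Big),\qquad g(x)=-\log(1-\mi x)-\mi x=\int_0^\infty\chi(rx)\frac{e^{-r}}{r}\dd r.
\end{equation}

A law on $\R^d$ is infinitely divisible if it is an $m$-th convolution power of a law for every $m\geq1$. We apply the same term to random vectors and to characteristic functions. Such a characteristic function has the form $e^{\psi}$, where the exponent $\psi$ is given by the L\'evy-Khintchine formula in terms of a drift, a Gaussian part and a L\'evy measure $\nu$. The following facts are classical.
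\begin{itemize}
\item[(D1)] Infinite divisibility is preserved by affine maps and weak limits. The L\'evy measure of a linear image is the image of $\nu$, with the origin removed. For $t>0$, $e^{t\psi}$ is again infinitely divisible. If $d=1$ and the Gaussian part has variance $\sigma^2$, then $\psi(\xi)/\xi^2\to-\sigma^2/2$ as $|\xi|\to\infty$.
\item[(D2)] If the law has moments of all orders, then $\int|x|^m\nu(\mathrm dx)<\infty$ for all $m\geq2$. The cumulants of order at least three are then the moments of $\nu$. The same holds in order two if there is no Gaussian part.
\item[(D3)] Let $d=1$ and $\tau>0$. Suppose that $e^\psi$ coincides on an interval around $0$ with a function holomorphic in a neighborhood of the segment $[-\mi\tau,\mi\tau]$. Then $\psi$ extends holomorphically to the strip $|\IM\xi|<\tau$.
\end{itemize}
For (D3), the law has exponential moments of all orders less than $\tau$ by \cite[Theorem 7.1.1]{Luk}, and the L\'evy-Khintchine integral then converges in the strip by \cite[Theorem 25.17]{Sato}.

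We also need the existence of the tracial joint spectral measure.

\begin{theorem}[Hein\"avaara \cite{Hei}]\label{thm Hei}
For Hermitian matrices $A,B$ of the same size, there is a positive measure $\mu_{A,B}$ on $\R^2\setminus\{0\}$ with the following property. Let $f$ be a measurable function on $\R$ such that $f(0)=0$ and $f(t)/t$ is locally integrable, and put $\mathcal Tf(x)=\int_0^1f(ux)\frac{1-u}{u}\dd u$. Then
\[
\tr (\mathcal Tf)(\xi_1A+\xi_2B)=\int f(\xi\cdot a)\,\mu_{A,B}(\mathrm da),\qquad \xi\in\R^2.
\]
\end{theorem}

The letter $c$ stands for finite constants whose value may change between occurrences.

\section{Infinite divisibility of a complex Wiener-It\^o integral}\label{sec main}

\subsection{Main results}

\begin{theorem}\label{thm two}
Let $F=X+\mi Y$, where $X$ and $Y$ are real double Wiener-It\^o integrals with respect to the same isonormal process. In particular, $F$ may be any element of $\HH_{2,0}\oplus\HH_{1,1}\oplus\HH_{0,2}$. Then $F$ is infinitely divisible and has no Gaussian part. More precisely,
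\begin{equation}\label{LK}
\E\big[e^{\mi(\xi_1X+\xi_2Y)}\big]=\exp\int\chi(\xi\cdot x)\,\nu(\mathrm dx),\qquad \nu(E)=\int_0^\infty\mu(t^{-1}E)\,te^{-t}\dd t,
\end{equation}
where $\mu$ is a positive measure on $\R^2\setminus\{0\}$ with bounded support and $\int|a|^2\mu(\mathrm da)<\infty$.
\end{theorem}

\begin{theorem}\label{thm high}
Let $p+q\geq3$, and recall that $\FH$ is infinite-dimensional. The set of all $F\in\HH_{p,q}$ such that $\RE F$ is infinitely divisible is closed and nowhere dense in $\HH_{p,q}$.
\end{theorem}

The proofs are given in Section \ref{sec proofs}. Integrals of order one are Gaussian, so the two theorems yield the following classification.

\begin{corollary}\label{cor class}
All elements of $\HH_{p,q}$ are infinitely divisible if and only if $p+q\le2$.
\end{corollary}

A quadratic form in a centered Gaussian vector differs from a double integral by a constant. Theorem \ref{thm two} therefore contains the conjecture of \cite{BPR}.

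\begin{corollary}\label{cor BPR}
For every centered Gaussian vector $X$ in $\R^n$ and all real quadratic forms $Q_1,Q_2$ on $\R^n$, the pair $(Q_1(X),Q_2(X))$ is infinitely divisible.
\end{corollary}

\begin{remark}
Identify $\R^2$ with $\C$. By (D2), for $p+q=2$ the three quantities in \eqref{three} are
\[
\int z^3\,\nu(\mathrm dz),\qquad\int z^2\overline z\,\nu(\mathrm dz),\qquad\int|z|^4\,\nu(\mathrm dz).
\]
In order two, the fourth moment condition is thus Lyapunov's condition on the jumps. Theorem \ref{thm high} shows that no such interpretation holds throughout a chaos of higher order.
\end{remark}

\begin{remark}
Corollary \ref{cor BPR} implies the Bessis-Moussa-Villani conjecture, which was proved by Stahl \cite{Stahl}, so a tool as strong as Theorem \ref{thm Hei} is to be expected. Indeed, let $C>0$ and $D\ge0$ be Hermitian, and let $\zeta$ be a standard complex Gaussian vector. The pair $(\zeta^*C^{-1}\zeta,\ \zeta^*C^{-1/2}DC^{-1/2}\zeta)$ has Laplace transform $\det C/\det(C+xI+yD)$. If $\nu$ is its L\'evy measure, logarithmic differentiation in $x$ gives
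\[
\int ue^{-xu-yv}\,\nu(\mathrm du,\mathrm dv)=\tr(C+xI+yD)^{-1}=\int_0^\infty e^{-xu}\tr e^{-u(C+yD)}\dd u .
\]
By uniqueness of Laplace transforms and continuity in $u$, the function $y\mapsto\tr e^{-C-yD}$ is completely monotone, which is Stahl's theorem.
\end{remark}

\begin{remark}\label{rem holo}
If $p\ge 2$ and $F\in\HH_{p,0}$ depends only on $\zeta_1,\dots,\zeta_{p-1}$, then $F$ is infinitely divisible. To see this, let $\gamma_a$ denote independent gamma variables of shape $a$. In polar coordinates, $|F|^2$ is the product of $\gamma_{p-1}^{\,p}$ and an independent variable. By the multiplication formula for the gamma function, $\gamma_{p-1}^{\,p}$ has the law of $p^p\prod_{j=0}^{p-1}\gamma_{(p-1+j)/p}$. The factor $j=1$ is exponential, and the factor $j=0$ is the product of an exponential and a beta variable. Since the law of $F$ is rotation invariant, it is that of $\sqrt V\zeta_1$, where $V$ is an independent scale mixture of exponential variables. Such a $V$ is infinitely divisible by the Goldie-Steutel theorem \cite{SvH}, and hence so is $F$.

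The examples behind Theorem \ref{thm high} are multilinear forms in many variables. They too are Gaussian variance mixtures, so their real parts are symmetric and unimodal and have strictly positive characteristic functions.
\end{remark}

\subsection{Some technical estimates and proofs of Theorems \ref{thm two} and \ref{thm high}}\label{sec proofs}

Fix $l\geq3$. By an \emph{$l$-linear Gaussian form} we mean a variable
\begin{equation}\label{multi}
F=\sum_{i_1,\dots,i_l=1}^{D}T_{i_1\dots i_l}\,\zeta^1_{i_1}\cdots\zeta^l_{i_l},
\end{equation}
where $D\geq1$, the coefficients are complex numbers, and $\zeta^1,\dots,\zeta^l$ are independent standard complex Gaussian vectors in $\C^D$. Conjugating $q$ of these vectors does not change the law of $F$. This law therefore occurs in $\HH_{p,q}$ for every $(p,q)$ with $p+q=l$.

Let $J(x)=x-1-\log x$. Given $a_1,\dots,a_k>0$ and a polynomial $P$ in $k$ variables with non-negative coefficients, we put
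\begin{equation}\label{Lambda}
\Lambda(s)=\min_{x\in(0,\infty)^k}\Big\{\sum_{j=1}^ka_jJ(x_j)+sP(x)\Big\},\qquad s\geq0.
\end{equation}
The expression in braces is convex and coercive in $(\log x_1,\dots,\log x_k)$. The function $\Lambda$ is concave and satisfies $0\le\Lambda(s)\le sP(1,\dots,1)$, so it is continuous on $[0,\infty)$.

The first step is to realize $\Lambda$ as a limit of normalized logarithms of characteristic functions. The comparison of a quenched with an annealed free energy, used for this purpose, is familiar from the theory of spin glasses.

\begin{proposition}\label{prop mf}
Suppose that the real part of every $l$-linear Gaussian form is infinitely divisible. If $\deg P\le l$, then $\xi\mapsto e^{-\Lambda(\xi^2)}$ is an infinitely divisible characteristic function.
\end{proposition}

\begin{proof}
Assume first that $P$ is homogeneous of degree $l$. Write $P(x)=\tilde P(x,\dots,x)$, where
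\[
\tilde P(x^1,\dots,x^l)=\sum_{j_1,\dots,j_l=1}^kb_{j_1\dots j_l}\,x^1_{j_1}\cdots x^l_{j_l}
\]
has symmetric non-negative coefficients. For $N\geq1$, let $N_j=\lceil a_jN/l\rceil$ and $D=\sum_jN_j$. Split $\{1,\dots,D\}$ into blocks $B_j$ of sizes $N_j$. For $\omega\in\C^{D^l}$, let $F_\omega$ be the form \eqref{multi} with
\[
T_{i_1\dots i_l}=\Big(\frac{N\,b_{j_1\dots j_l}}{N_{j_1}\cdots N_{j_l}}\Big)^{1/2}\omega_{i_1\dots i_l},\qquad (i_1,\dots,i_l)\in B_{j_1}\times\dots\times B_{j_l}.
\]
The factors in front of $\omega$ are at most $cN^{-(l-1)/2}$. Here and below, $c$ does not depend on $N$ or $\omega$. Put $\varphi_\omega(\xi)=\E[e^{2\mi\xi\RE F_\omega}]$. We fix $\xi$, set $s=\xi^2$, and choose $\omega$ at random as a standard complex Gaussian vector, with expectation $\E_\omega$.

\emph{Step 1: the mean of $\varphi_\omega$.} Let $R^r_j=N_j^{-1}\sum_{i\in B_j}|\zeta^r_i|^2$. By \eqref{gauss} and Fubini's theorem,
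\[
\E_\omega[\varphi_\omega(\xi)]=\E\big[\exp\big(-Ns\tilde P(R^1,\dots,R^l)\big)\big].
\]
The $R^r_j$ are independent empirical means of standard exponential variables, whose Cram\'er rate function is $J$. The function $-s\tilde P$ is continuous and non-positive on $[0,\infty)^{kl}$. Varadhan's lemma \cite[Theorem 4.3.1]{DZ} therefore gives
\begin{equation}\label{annealed}
-\lim_{N\to\infty}\frac1N\log\E_\omega[\varphi_\omega(\xi)]=\min\Big\{\frac1l\sum_{r=1}^l\sum_{j=1}^ka_jJ(x^r_j)+s\tilde P(x^1,\dots,x^l)\Big\}=\Lambda(s).
\end{equation}
For the last equality, note that the expression in braces is convex in the variables $\log x^r_j$ and invariant under permutations of $x^1,\dots,x^l$. It thus has a minimizer with $x^1=\dots=x^l$.

\emph{Step 2: a Lipschitz bound.} Given $z=(\zeta^3,\dots,\zeta^l)$, the variable $F_\omega$ is a bilinear form in $(\zeta^1,\zeta^2)$ with a $D\times D$ matrix $M_\omega(z)$. Integrating over $\zeta^1$ by \eqref{gauss}, and then over $\zeta^2$, we obtain
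\begin{equation}\label{det}
\varphi_\omega(\xi)=\E\big[e^{-U(M_\omega(z))}\big]>0,\qquad U(M)=\log\det(I+sM^*M).
\end{equation}
The gradient of $U$ is $2sM(I+sM^*M)^{-1}$. Its singular values are at most $\sqrt s$, so its Hilbert-Schmidt norm is at most $\sqrt{sD}$. By the Cauchy-Schwarz inequality, the linear map $\omega\mapsto M_\omega(z)$ has norm at most $cN^{-(l-1)/2}|z|^{l-2}$. Hence
\[
\big|\nabla_\omega\log\varphi_\omega(\xi)\big|\le c\sqrt s\,N^{-(l-2)/2}\,\frac{\E\big[|z|^{l-2}e^{-U(M_\omega(z))}\big]}{\E\big[e^{-U(M_\omega(z))}\big]}.
\]
The variables $|z|$ and $z/|z|$ are independent, and $e^{-U(M_\omega(z))}$ is non-increasing in $|z|$ when $z/|z|$ is fixed. By Chebyshev's inequality for monotone functions, the last quotient is at most $\E[|z|^{l-2}]\le cN^{(l-2)/2}$. Thus $\omega\mapsto\log\varphi_\omega(\xi)$ is Lipschitz with constant $c\sqrt s$.

\emph{Step 3: passage to the limit.} An $L$-Lipschitz function $h$ of a standard Gaussian vector satisfies $\mathrm{Var}(h)\le L^2$ and $0\le\log\E[e^h]-\E[h]\le L^2/2$, see \cite[Theorems 3.20 and 5.5]{BLM}. Therefore
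\[
\E_\omega\Big[\Big(\frac1N\log\varphi_\omega(\xi)-\frac1N\log\E_\omega[\varphi_\omega(\xi)]\Big)^2\Big]\le\frac{c(s+s^2)}{N^2}.
\]
This bound is summable in $N$. By \eqref{annealed}, there is a deterministic sequence $\omega_N$ such that $N^{-1}\log\varphi_{\omega_N}(\xi)\to-\Lambda(\xi^2)$ for all rational $\xi$. By \eqref{det}, each $\varphi_\omega$ is a non-increasing function of $|\xi|$. Since $\Lambda$ is continuous, the convergence holds for all real $\xi$. By assumption and (D1), the functions $\varphi_{\omega_N}^{1/N}$ are infinitely divisible characteristic functions. So is their continuous limit $e^{-\Lambda(\xi^2)}$.

For a general $P$, we make $P$ homogeneous of degree $l$ by means of an additional variable $x_0$ with weight $a_0$. Let $\Lambda_{a_0}$ be the corresponding function \eqref{Lambda}. Taking $x_0=1$ shows that $\Lambda_{a_0}(s)\le\Lambda(s)$. It follows that, as $a_0\to\infty$, the minimizers stay in a compact subset of $(0,\infty)^{k+1}$ and their coordinate $x_0$ tends to $1$. Hence $\Lambda_{a_0}(s)\to\Lambda(s)$, and (D1) applies once more.
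\end{proof}

Next we look for a cubic $P$ for which the conclusion of Proposition \ref{prop mf} is false. Define rational functions of $s$ by
\begin{equation}\label{rec}
r_0(s)=1,\qquad r_j(s)=\frac1{1+s\,r_{j-1}(s)^2},\quad j\geq1.
\end{equation}
For $s>0$, this is the recursion for the probability that the root of a binary tree is vacant in the hard-core model with activity $s$. That model has a phase transition at $s=4$, see \cite{Kelly}. Let
\[
\Pi=\{\xi^2:\ \xi\in\C,\ |\IM\xi|<1/3\},
\]
which is a connected open set containing $(-1/9,\infty)$. The use of Montel's theorem in the next lemma follows Peters and Regts \cite{PR}.

\begin{lemma}\label{lem pole}
Every $r_j$ is finite and positive on $[-1/9,\infty)$, and some $r_k$ has a pole in $\Pi$.
\end{lemma}

\begin{proof}
By induction, $0<r_j(s)\le1$ for $s\geq0$, and $1\le r_j(s)\le2$ for $-1/9\le s\le0$.

Suppose that no $r_j$ has a pole in $\Pi$. By \eqref{rec}, no $r_j$ vanishes there, and then $r_j(s)\neq1$ for $j\geq1$ and $s\in\Pi\setminus\{0\}$. By Montel's theorem, $\{r_j\}_{j\ge 1}$ is a normal family on the connected set $\Pi\setminus\{0\}$. For $0<s<1/2$, the map $h_s(x)=1/(1+sx^2)$ is a contraction of $[0,1]$, so $r_j(s)$ converges. All subsequential limits of $\{r_j\}$ are therefore holomorphic and equal, and $r_j$ converges on $\Pi\setminus\{0\}$.

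In particular, $r_j(18)$ converges to the unique fixed point $1/3$ of $h_{18}$ in $[0,1]$. Since $h_{18}'(1/3)=-4/3$, this is possible only if $r_j(18)=1/3$ for some $j$. But $h_{18}$ is injective on $[0,1]$ and $r_0=1$, which is a contradiction.
\end{proof}

\begin{proposition}\label{prop bad}
Let $k$ be as in Lemma \ref{lem pole}, and let $\Lambda$ be given by \eqref{Lambda} with
\[
a_j=\varepsilon^j,\qquad P(x)=\sum_{j=1}^k\varepsilon^jx_jx_{j-1}^2,\qquad x_0:=1.
\]
If $\varepsilon>0$ is small enough, then $e^{-\Lambda(\xi^2)}$ is not an infinitely divisible characteristic function.
\end{proposition}

\begin{proof}
With the convention $x_{k+1}=0$, the critical point equations for \eqref{Lambda} are
\begin{equation}\label{crit}
\frac1{x_j}=1+sx_{j-1}^2+2\varepsilon s\,x_jx_{j+1},\qquad1\le j\le k.
\end{equation}
Let $E\subset\C$ be the finite set of zeros and poles of $r_1,\dots,r_k$. For $\varepsilon=0$ and $s\notin E$, the system \eqref{crit} has the solution $r(s)=(r_1(s),\dots,r_k(s))$. Its Jacobian matrix with respect to $x$ at this solution is triangular, with diagonal entries $-r_j(s)^{-2}\neq0$.

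Let $s_0\in\Pi$ be a pole of $r_k$. Choose a closed path $\gamma$ in $\Pi\setminus E$ that goes from $0$ to a small circle around $s_0$, runs once around this circle, and returns the same way. By Lemma \ref{lem pole}, the compact set $\gamma\cup[-1/9,0]$ has a bounded open neighborhood $W$ whose closure does not meet $E$. We apply the holomorphic implicit function theorem, together with compactness and local uniqueness. For small $\varepsilon$, it gives a solution $x^\varepsilon(s)$ of \eqref{crit} which is holomorphic on $W$, has non-zero coordinates, is real for real $s$, and converges uniformly to $r(s)$ as $\varepsilon\to0$.

Put $\lambda(s)=P(x^\varepsilon(s))$ for $s\in W$. Since $x^\varepsilon(s)$ is a critical point,
\begin{equation}\label{envelope}
\lambda(s)=\frac{\mathrm d}{\mathrm ds}\Big(s\lambda(s)+\sum_{j=1}^k\varepsilon^jx_j^\varepsilon(s)\Big)-\sum_{j=1}^k\varepsilon^j\frac{(x_j^\varepsilon)'(s)}{x_j^\varepsilon(s)}.
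\end{equation}
Let $n_j\in\mathbb Z$ be the order of $r_j$ at $s_0$, so that $n_k<0$. For small $\varepsilon$, the curves $x_j^\varepsilon\circ\gamma$ and $r_j\circ\gamma$ have the same winding number $n_j$ around $0$. By \eqref{envelope},
\begin{equation}\label{period}
\oint_\gamma\lambda(s)\dd s=-2\pi\mi\sum_{j=1}^kn_j\varepsilon^j .
\end{equation}
The right-hand side is a non-zero polynomial in $\varepsilon$, so it does not vanish for small $\varepsilon>0$. We fix such an $\varepsilon$.

For small $s\geq0$, the point $x^\varepsilon(s)$ has positive coordinates, and by convexity it is the minimizer in \eqref{Lambda}. Hence $\Lambda'(s)=\lambda(s)$ for these $s$, by \eqref{envelope}. Taking a primitive of $\lambda$, we see that $\Lambda$ extends holomorphically to a neighborhood of $[-1/9,0]$. Thus $e^{-\Lambda(\xi^2)}$ extends to a neighborhood of $[-\mi/3,\mi/3]$.

Suppose that $e^{-\Lambda(\xi^2)}$ is infinitely divisible. By (D3), $\Lambda(\xi^2)$ extends to a holomorphic function on the strip $|\IM\xi|<1/3$. This function is even, so it equals $L(\xi^2)$ with $L$ holomorphic on $\Pi$. We have $L'=\lambda$ near $0$, and therefore along $\gamma$. Then $\oint_\gamma\lambda(s)\dd s=0$, which contradicts \eqref{period}.
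\end{proof}

\begin{proof}[Proof of Theorem \ref{thm two}]
Let $X=\mathcal I_2(A)$ and $Y=\mathcal I_2(B)$. Define
\[
G(x)=\int_0^\infty\chi(tx)\,te^{-t}\dd t,
\]
which is continuous and satisfies $|G(x)|\le3x^2$. The substitution $r=tu$ gives
\[
\mathcal TG(x)=\int_0^\infty\frac{\chi(rx)}{r}\int_r^\infty(t-r)e^{-t}\dd t\dd r=g(x).
\]
Let $A_n,B_n$ be the compressions of $A,B$ to the span of the first $n$ vectors of an orthonormal basis, and let $\mu_n=\frac12\mu_{2A_n,2B_n}$. We apply Theorem \ref{thm Hei} to the real and imaginary parts of $G$. By \eqref{cf},
\begin{equation}\label{finite}
\E\big[e^{\mi\mathcal I_2(\xi_1A_n+\xi_2B_n)}\big]=\exp\int G(\xi\cdot a)\,\mu_n(\mathrm da).
\end{equation}

It remains to let $n\to\infty$. Fix $R>2\max\{\|A\|,\|B\|\}$. If $f$ is the indicator of $\{|t|>R\}$, then $\mathcal Tf$ vanishes on $[-R,R]$. By Theorem \ref{thm Hei}, all the $\mu_n$ are thus carried by $[-R,R]^2$. If $f(t)=t^2\mathbf 1_{\{|t|\le\delta\}}$, then $\mathcal Tf(x)\le\frac12\min\{x^2,\delta^2\}$. Since compression does not increase the singular values $s_m(\cdot)$,
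\[
\int_{|a|\le\delta}|a|^2\mu_n(\mathrm da)\le\frac14\sum_m\Big(\min\{4s_m(A)^2,\delta^2\}+\min\{4s_m(B)^2,\delta^2\}\Big).
\]
The right-hand side does not depend on $n$, is bounded in $\delta$, and tends to $0$ as $\delta\to0$. Along a subsequence, the measures $|a|^2\mu_n(\mathrm da)$ therefore converge weakly to a finite measure on $[-R,R]^2$ with no atom at $0$. We write it as $|a|^2\mu(\mathrm da)$. The function $a\mapsto G(\xi\cdot a)/|a|^2$ is bounded and continuous on $\R^2\setminus\{0\}$, and $A_n\to A$, $B_n\to B$ in Hilbert-Schmidt norm. Hence \eqref{finite} holds with $A,B,\mu$ in place of $A_n,B_n,\mu_n$. By the definition of $G$, this is \eqref{LK}. Finally, $\int|x|^2\nu(\mathrm dx)=6\int|a|^2\mu(\mathrm da)<\infty$, so $\nu$ is a L\'evy measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm high}]
Let $l=p+q$. The polynomial in Proposition \ref{prop bad} has degree at most $3\le l$. By Proposition \ref{prop mf}, there is an $l$-linear Gaussian form $F'$ whose real part is not infinitely divisible. We normalize it by $\E[|F'|^2]=1$. As in \eqref{det}, the characteristic function $\varphi$ of $\RE F'$ satisfies $0<\varphi\le1$.

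The set $\mathcal D$ in the statement is closed by (D1). Suppose that it has an interior point. Then it contains a closed ball of some radius $\delta>0$ whose center $F$ depends on finitely many of the $\zeta_k$. Let $\psi$ be the exponent of $\RE F$. Using the remaining $\zeta_k$, we construct copies $F'_1,F'_2,\ldots\in\HH_{p,q}$ of $F'$, independent of each other and of $F$. For every $m\geq1$,
\[
F+\frac{\delta}{\sqrt m}\sum_{j=1}^mF'_j\in\mathcal D .
\]
Rescaling and taking the $m$-th convolution root, we find that
$\exp\big(\psi(\sqrt m\,\xi/\delta)/m\big)\varphi(\xi)$
is infinitely divisible. Let $m\to\infty$. By (D1), $e^{-v\xi^2/2}\varphi(\xi)$ is infinitely divisible for some $v\geq0$. Since $\varphi\le1$, the last assertion of (D1) shows that its Gaussian part has variance at least $v$. Subtracting $v$ from this variance, we conclude that $\varphi$ is infinitely divisible, which is a contradiction.
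\end{proof}

\section{Applications}\label{sec app}

Recall that a random vector $V$ is associated if $\mathrm{Cov}(h_1(V),h_2(V))\geq0$ for all bounded measurable functions $h_1,h_2$ that are non-decreasing in each coordinate.

\begin{theorem}\label{thm assoc}
Let $X$ be a centered Gaussian element of a real separable Hilbert space, and let $A,B$ be bounded non-negative self-adjoint operators on this space. Then the pair $V=(\langle AX,X\rangle,\langle BX,X\rangle)$ is infinitely divisible and associated.
\end{theorem}

\begin{proof}
The components of $V-\E[V]$ are double integrals with non-negative trace class operators. By Theorem \ref{thm two}, $V$ is infinitely divisible and has no Gaussian part. By \eqref{cf}, the L\'evy measure of each component is carried by $(0,\infty)$, so that of $V$ is carried by $[0,\infty)^2$. An infinitely divisible vector with no Gaussian part and with such a L\'evy measure is associated, by a theorem of Resnick \cite{Res}.
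\end{proof}

\begin{remark}
The events $\{\langle AX,X\rangle\le1\}$ and $\{\langle BX,X\rangle\le1\}$ are positively correlated by \cite{SSZ}, and Royen \cite{Roy} extended this to all symmetric convex sets. Theorem \ref{thm assoc} gives the same conclusion for any two events $\{V\in E_1\}$ and $\{V\in E_2\}$, where $E_1,E_2$ are decreasing Borel subsets of the quadrant. The corresponding sets need not be convex. An example is $\{x:\langle Ax,x\rangle\langle Bx,x\rangle\le1\}$.
\end{remark}

\begin{remark}
Consider the complex Ornstein-Uhlenbeck process $(Z_t)$ of \cite{CHW,CCL24}, driven by a complex fractional Brownian motion with Hurst index in $[1/2,3/4)$. The numerator $F_T$ of the error of the least squares estimator belongs to $\HH_{1,1}$. By Theorem \ref{thm two}, it is infinitely divisible for every finite $T$. By Theorem \ref{thm assoc}, the pair $\big(\int_0^T|Z_t|^2\dd t,\,|Z_T|^2\big)$ is infinitely divisible and associated. Neither statement uses a Markov property.
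\end{remark}

Independence of multiple integrals is known to be detected by the covariance of their squares, see \cite{NR}. In order two, any joint cumulant that is even in each variable serves the same purpose. We denote by $\kappa_{m,n}(X,Y)$ the joint cumulant of $m$ copies of $X$ and $n$ copies of $Y$.

\begin{theorem}\label{thm indep}
Let $X,Y$ be real double integrals with respect to the same isonormal process, with $\E[X^2]=\E[Y^2]=1$. For all integers $j,k\geq1$,
\[
\kappa_{2j,2k}(X,Y)\geq\kappa_{2,2}(X,Y)^{j+k-1}\geq0,
\]
and $\kappa_{2j,2k}(X,Y)=0$ if and only if $X$ and $Y$ are independent.
\end{theorem}

\begin{proof}
By Theorem \ref{thm two} and (D2), we have $\kappa_{2j,2k}=\int x^{2j}y^{2k}\dd\nu$ and $\int x^2\dd\nu=\int y^2\dd\nu=1$. The inequality follows from H\"older's inequality with $j+k-1$ factors and the identity
\[
(x^2y^2)^{j+k-1}=x^{2j}y^{2k}\,(x^2)^{k-1}(y^2)^{j-1}.
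\]
If $\kappa_{2j,2k}=0$, then $\nu$ is carried by the coordinate axes, and the characteristic function \eqref{LK} factorizes. Conversely, mixed cumulants of independent variables vanish.
\end{proof}

\section{Infinite divisibility of a complex Wiener-It\^o integral vector}\label{sec vec}

We now examine how far Theorem \ref{thm two} extends beyond two real components. Let $\K$ be $\R$ or $\C$, let $A_1,\dots,A_d$ be self-adjoint $n\times n$ matrices over $\K$, and let $\mathcal S$ be their real linear span. Put
\[
Q(x)=(x^*A_1x,\dots,x^*A_dx)\in\R^d,\qquad x\in\K^n.
\]
For a non-negative definite matrix $\Sigma$ over $\K$, let $X_\Sigma=\Sigma^{1/2}X$, where $X$ is a standard Gaussian vector in $\K^n$. If $\K=\C$, then the components of $Q(X_\Sigma)-\E[Q(X_\Sigma)]$ belong to $\HH_{1,1}$. Eigenvalues are counted with multiplicity.

\begin{theorem}\label{thm universal}
The following statements are equivalent.
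\begin{itemize}
\item[\textup{(i)}] $Q(X_\Sigma)$ is infinitely divisible for every $\Sigma$.
\item[\textup{(ii)}] Either $\dim\mathcal S\le2$, or no matrix in $\mathcal S$ has two positive eigenvalues.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm rigid}
Suppose that $\mathcal S$ contains a positive definite matrix and that $Q(X_\Sigma)$ is infinitely divisible for one invertible $\Sigma$. Then there is an invertible matrix $C$ over $\K$ such that $C^*A_1C,\dots,C^*A_dC$ are all diagonal.
\end{theorem}

\begin{remark}
The second alternative in Theorem \ref{thm universal}(ii) holds for $(x_1^2,x_1x_2,\dots,x_1x_n)$ on $\R^n$. It also holds for the Stokes parameters $(|z_1|^2-|z_2|^2,\,2\RE z_1\overline{z_2},\,2\IM z_1\overline{z_2})$ on $\C^2$. The proof shows that all laws arising from this alternative are variance-gamma laws. Theorem \ref{thm rigid} contains L\'evy's example. Its necessary condition is not sufficient, since three Gaussian squares need not be infinitely divisible.
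\end{remark}

In the proofs, we set $\beta=1/2$ if $\K=\R$ and $\beta=1$ if $\K=\C$.

\begin{proof}[Proof of Theorem \ref{thm rigid}]
After a change of basis, we may assume that $I\in\mathcal S$. It is then enough to show that any $A,B\in\mathcal S$ commute. Put $V(x)=(|x|^2,x^*Ax,x^*Bx)$. The vector $V(X_\Sigma)$ is a linear image of $Q(X_\Sigma)$, so it is infinitely divisible.

For $t>0$, multiply its law by $e^{-\beta tv_1}$ and normalize. This operation commutes with convolution, and it is defined for every convolution root by Tonelli's theorem. It therefore preserves infinite divisibility. The result is the law of $V(X_{\Sigma_t})$ with $\Sigma_t=(\Sigma^{-1}+tI)^{-1}$. Since $t\Sigma_t\to I$ as $t\to\infty$, (D1) shows that $V(X)$ is infinitely divisible. Let $\nu$ be its L\'evy measure.

Let $\eta$ be the L\'evy measure of $|X_1|^2$, and let $\lambda_1(\xi),\dots,\lambda_n(\xi)$ be the eigenvalues of $\xi_1A+\xi_2B$. The pair $(|X|^2,X^*(\xi_1A+\xi_2B)X)$ has the law of $\sum_m|X_m|^2(1,\lambda_m(\xi))$. Its L\'evy measure is thus the sum of the images of $\eta$ under the maps $r\mapsto(r,\lambda_m(\xi)r)$. Restrict $\nu$ to $\{v_1>1\}$, divide it by $\eta((1,\infty))$, and let $\tau$ be the image of this measure under $v\mapsto(v_2/v_1,v_3/v_1)$. By (D1), for every $\xi\in\R^2$ the image of $\tau$ under $a\mapsto\xi\cdot a$ is $\sum_m\delta_{\lambda_m(\xi)}$.

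The positive measure $\tau$ has finitely supported marginals, so it is finitely supported. Choosing a $\xi$ that separates its atoms, we see that $\tau=\sum_{m=1}^n\delta_{a_m}$ for some points $a_m\in\R^2$. Hence the eigenvalues of $\xi_1A+\xi_2B$ are $\xi\cdot a_1,\dots,\xi\cdot a_n$ for all $\xi$. Two Hermitian matrices with this property commute, by a theorem of Motzkin and Taussky \cite{MT}.
\end{proof}

\begin{lemma}\label{lem plane}
Let $q_0,q_1,q_2$ be linearly independent quadratic forms on a finite-dimensional real vector space, with polar forms $q_j(x,y)$. Suppose that $q_0$ is positive definite on some plane. Then the polynomial
\[
\Delta(x,y)=\det\big(q_j(x),\,q_j(x,y),\,q_j(y)\big)_{j=0,1,2}
\]
is not identically zero.
\end{lemma}

\begin{proof}
Suppose that $\Delta\equiv0$. Expanding along the first column gives
\begin{equation}\label{minor}
q_1(x,\cdot)\,q_2=q_2(x,\cdot)\,q_1\qquad\text{whenever } q_0(x)\neq0,\ q_1(x)=q_2(x)=0.
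\end{equation}
Since $q_1/q_0$ is not locally constant, there is a point $x$ with $q_0(x)\ne0$ at which its gradient is not zero. Subtracting multiples of $q_0$ from $q_1$ and $q_2$ does not change $\Delta$, so we may assume that $q_1(x)=q_2(x)=0$. The linear forms $\ell_j=q_j(x,\cdot)$ then satisfy $\ell_1\neq0$ and $\ell_1q_2=\ell_2q_1$. As $q_1,q_2$ are linearly independent, so are $\ell_1,\ell_2$. By unique factorization, $q_1=m\ell_1$ and $q_2=m\ell_2$ for a linear form $m\neq0$.

The hyperplane $\ker m$ contains a line of the plane on which $q_0$ is definite, so $q_0$ does not vanish identically on $\ker m$. Neither does $(\ell_1,\ell_2)$. We can therefore choose $x'\in\ker m$ with $q_0(x')\neq0$ and $(\ell_1(x'),\ell_2(x'))\neq0$. For $j=1,2$, we have $q_j(x')=0$ and $q_j(x',\cdot)=\frac12\ell_j(x')m$. Now \eqref{minor} at $x'$ gives $\ell_1(x')\ell_2=\ell_2(x')\ell_1$, which contradicts the independence of $\ell_1$ and $\ell_2$.
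\end{proof}

\begin{proof}[Proof of Theorem \ref{thm universal}]
(ii)$\Rightarrow$(i). If $\dim\mathcal S\le2$, then $Q(X_\Sigma)$ is a linear image of a pair of quadratic forms, and Corollary \ref{cor BPR} applies. In the other case, every matrix in $\mathcal S$ has at most one positive and at most one negative eigenvalue, because $\mathcal S=-\mathcal S$. The same is true of $M(\xi)=\beta^{-1}\Sigma^{1/2}(\sum_j\xi_jA_j)\Sigma^{1/2}$. Hence
\[
\E\big[e^{\mi\xi\cdot Q(X_\Sigma)}\big]=\det(I-\mi M(\xi))^{-\beta}=\big(1-\mi\ell(\xi)+\rho(\xi)\big)^{-\beta},
\]
where $\ell=\tr M$ is a linear form and $\rho=\frac12\big(\tr M^2-(\tr M)^2\big)$ is a non-negative quadratic form. If $\gamma_a$ is a gamma variable of shape $a>0$, then $(1-\mi\ell+\rho)^{-a}=\E[e^{\gamma_a(\mi\ell-\rho)}]$ is a mixture of Gaussian characteristic functions. Taking $a=\beta/m$ for $m\geq1$ proves (i).

(i)$\Rightarrow$(ii). Suppose that $\dim\mathcal S\geq3$ and that some $A\in\mathcal S$ has two positive eigenvalues. Let $q_0(x)=x^*Ax$, and choose two further forms $q_1,q_2$ given by matrices in $\mathcal S$ so that the three are linearly independent. We regard them as real quadratic forms on $\K^n$. By Lemma \ref{lem plane}, the set $\{\Delta\neq0\}$ is dense. The pairs $(x,y)$ that span a two-dimensional $\K$-subspace on which $q_0$ is positive definite form a non-empty open set. Choose such a pair with $\Delta(x,y)\neq0$, and let $E$ be its span over $\K$.

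The restrictions of $q_0,q_1,q_2$ to $E$ are linearly independent. They cannot all be diagonal in one basis of $E$, since the diagonal forms make up a real space of dimension two. Let $\Sigma$ be the orthogonal projection onto $E$. By Theorem \ref{thm rigid}, applied on $E$, the vector $Q(X_\Sigma)$ is not infinitely divisible.
\end{proof}

We finish with the vectors of complex integrals considered in \cite[Section 5]{CCL24}.

\begin{corollary}
Fix $d\geq1$ and bidegrees $(p_j,q_j)$ with $p_j+q_j\geq2$ for $1\le j\le d$. All vectors in $\HH_{p_1,q_1}\times\dots\times\HH_{p_d,q_d}$ are infinitely divisible if and only if $d=1$ and $p_1+q_1=2$.
\end{corollary}

\begin{proof}
By Corollary \ref{cor class} and (D1), it suffices to give counterexamples with two components of order two. Up to conjugating or exchanging components, there are three cases. The vectors
\[
\big(|\zeta_1|^2-1+\mi(|\zeta_2|^2-1),\ \zeta_1\overline{\zeta_2}\big)\in\HH_{1,1}\times\HH_{1,1},\qquad(\zeta_1^2,\ |\zeta_1|^2-1)\in\HH_{2,0}\times\HH_{1,1}
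\]
are not infinitely divisible, by Theorem \ref{thm rigid} on $\C^2$ and on $\R^2$ respectively.

In the last case, we take $(\zeta_1^2,\zeta_1\zeta_2)\in\HH_{2,0}\times\HH_{2,0}$. By \eqref{gauss} and a Gaussian integration, for $a\in\C$ and $b\in\R$,
\[
\psi(a,b):=\log\E\big[e^{2\mi\RE(\overline a\zeta_1^2+b\zeta_1\zeta_2)}\big]=-\frac12\log\big((1+b^2)^2+4|a|^2\big).
\]
If this vector were infinitely divisible, then by (D2) the function
\[
\partial_b^4\psi(a,0)=\frac{12\,(1-4|a|^2)}{(1+4|a|^2)^2}
\]
would be the Fourier transform of a finite positive measure on $\C$. Its integral over $\C$ against $e^{-\delta|a|^2}$ would then be non-negative for every $\delta>0$. But this integral tends to $-\infty$ as $\delta\to0$.
\end{proof}

\end{document}
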